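\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\sig}[1]{\textup{\texttt{#1}}}

\title{Self-Stabilizing MIS in Half-Logarithmic Time\\
in the Synchronous Stone Age Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider self-stabilizing computation of a maximal independent set (MIS) by a network of identical finite automata. The automata run synchronously, toss only fair coins, and know nothing about the graph. Each sees, for every state, whether zero, one, or more of its neighbors are in that state. Giakkoupis and Ziccardi conjectured that a 2-state process of this kind stabilizes in $\poly(\log n)$ rounds on every $n$-vertex graph. Brinker, Emek, and Louidor showed that it can take polynomially many rounds.

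We construct a single finite automaton that, on every $n$-vertex graph and from every initial configuration, stabilizes to an MIS within $T(n)$ rounds w.h.p., where $T$ is \emph{half-logarithmic}: it is non-decreasing and $T(T(n))\le\poly(\log n)$. The bound satisfies $T(n)\le 2^{(\log n)^{o(1)}}$ for all $n$, and $T(n)\le\poly(\log n)$ on an infinite sequence of long intervals of values of $n$. For those $n$, the conjectured stabilization time is thus attained on all graphs. Whether a finite automaton can attain it for all $n$ remains open.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph $G=(V,E)$ is a set of pairwise non-adjacent vertices such that every other vertex has a neighbor in the set. Computing one is a basic symmetry-breaking task of distributed computing~\cite{Luby86}, and it is also carried out by networks of biological cells~\cite{AfekScience}. Such networks motivate algorithms that use a constant number of states, need no information about the graph, and are \emph{self-stabilizing}, i.e., reach a correct output from an arbitrary initial configuration.

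The stone age model of Emek and Wattenhofer~\cite{EW13} captures the first two requirements. We use its synchronous version with counting bound $2$. Every vertex runs the same automaton, which has a finite set of states, some of them labeled \emph{black}. In each round, a vertex learns for every state whether zero, one, or at least two of its neighbors are in that state. It then tosses a constant number of fair coins and moves to a new state. The \emph{stabilization time} is the first round from which the set of black vertices is an MIS and no longer changes.

From a designated initial state, a finite automaton can compute an MIS in $O(\log^2n)$ rounds~\cite{EW13}. Much less is known for arbitrary initial states. Emek and Keren~\cite{EK21} gave a fast algorithm whose number of states grows with a known bound on the diameter. Giakkoupis and Ziccardi~\cite{GZ23} studied the \emph{2-state MIS process}, in which a vertex redraws its color whenever it violates independence or maximality. They proved a bound of $O(\Delta\log n)$ for maximum degree $\Delta$, and a $\poly(\log n)$ bound on $G_{n,p}$ for an 18-state extension. They conjectured a $\poly(\log n)$ bound for the 2-state process on all graphs.

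Brinker, Emek, and Louidor~\cite{BEL26} refuted this conjecture with a lower bound of $n^{\Omega(1)}$. They also obtained an $O(\log^2 n)$ bound in a stronger model, which has an automaton on every half-edge. This leaves the question behind the conjecture: how fast can \emph{some} finite automaton on the vertices stabilize on general graphs? We know of no published bound for all graphs that improves on $O(\Delta\log n)$.

\subsection{Our Contribution}

Let $a_0=2$, $a_1=3$, and $a_{i+2}=2^{a_i}$. This sequence,
\[
  2,\ 3,\ 4,\ 8,\ 16,\ 256,\ 65536,\ 2^{256},\ \ldots,
\]
interleaves two towers of exponentials. Let $A(n)$ be its smallest term that is at least $\log^2n$.

\begin{theorem}\label{thm:main}
In the synchronous stone age model with counting bound $2$ and fair coins, there is a finite automaton with the following property. On every $n$-vertex graph and from every initial configuration, it stabilizes to an MIS with probability $1$, and it does so within $T(n)=A(n)^{250}$ rounds with probability $1-n^{-\omega(1)}$.
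\end{theorem}

\begin{corollary}\label{cor:growth}
The bound $T$ of Theorem~\ref{thm:main} is non-decreasing and satisfies:
\begin{enumerate}[(a)]
\item $T(T(n))\le(\log n)^{500}$ for all large $n$;
\item $T(n)\le 2^{(\log n)^{o(1)}}$;
\item $T(n)\le(\log n)^{500K}$ whenever $a_i^{1/K}\le\log^2n\le a_i$ for some $i$ and $K\ge1$.
\end{enumerate}
\end{corollary}

By~(c), one fixed automaton is poly-logarithmic on \emph{all} $n$-vertex graphs for infinitely many $n$. Hence no super-polylogarithmic lower bound for general automata in this model can hold for all large $n$.

We do not obtain a poly-logarithmic bound for every $n$. The construction uses synchrony and the ability to tell one neighbor from two, so it does not apply to the beeping model. The number of states is a very large constant, and we have not optimized it or the exponent $250$.

\subsection{Analysis Overview and Techniques}

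A finite automaton can measure time by giving tokens to many vertices and waiting until all of them have died at random. This is how the phase clock of~\cite{EK21} and the logarithmic switch of~\cite{GZ23} work. The time measured depends on the size of the neighborhood, and so varies across the graph. Moreover, a vertex that waits for tokens to die can be delayed for a long time by a stream of new tokens from its neighbors. We deal with these two difficulties as follows.

\emph{Agreeing on a number.} Write $A=A(n)$. A variant of the 2-state process settles, in $\poly(A)$ rounds, every vertex whose neighborhood is small. In the neighborhood of any remaining vertex, tokens survive more than $6\log A$ halvings and fewer than $A$. Suppose that such a vertex computes the terms of a tower, using its neighbors as memory, until its tokens die. If this is the tower containing $A$, the last term completed is exactly $\log A$, whatever the size of the neighborhood. So vertices that never communicate obtain the same number. They do not know which tower contains $A$, so we run a sub-process for each.

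\emph{Short-lived centers.} Unsettled vertices with no activity nearby form a \emph{cohort}, which has a clock and elects well-separated \emph{centers}. Every cohort dissolves within $\poly(A)$ rounds, including any created by the initial configuration. A center runs \emph{sessions}, in which it guides nearby vertices through the slowly increasing joining probabilities of~\cite{MW05,AfekBeep}. A vertex that hears one whole session without interference becomes settled.

\emph{Fading out.} A vertex may be in range of many unsynchronized centers, whose sessions interfere. We make no attempt to coordinate them. Each center just lowers its rate of sessions slowly, and no cohort may form in its range while it exists. A vertex can then join a new cohort only after the total rate around it has fallen to zero. On the way down, this rate stays for a long time at a value where sessions rarely overlap, so the vertex is settled first. Hence cohorts soon stop forming, which is possible only if all vertices are settled.

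\paragraph{Roadmap.}
Section~\ref{sec:join} gives the rules for joining the MIS. Sections~\ref{sec:cohort} and~\ref{sec:session} define and analyze cohorts and sessions. Section~\ref{sec:final} proves Theorem~\ref{thm:main}. The appendix contains two omitted proofs and further related work.

\paragraph{Notation.}
Logarithms are to base $2$. We write $N(v)$ for the set of neighbors of $v$, and $N^+(v)=N(v)\cup\{v\}$. The \emph{ball} $B(v)$ is the set of vertices at distance at most $3$ from $v$. Two vertices, possibly equal, are \emph{close} if their distance is at most $6$, and \emph{in range} of each other if it is at most $12$.

\emph{Tower $0$} is $a_0,a_2,\ldots$ and \emph{tower $1$} is $a_1,a_3,\ldots$. In the analysis, $n$ is large, $A=A(n)$, and $y=\log A$. The \emph{main} tower is the one in which $y$ and $A$ are consecutive terms. The automaton does not depend on these quantities.

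An event holds \emph{w.h.p.} if it fails with probability at most $\poly(n,A)\cdot2^{-\Omega(A)}$, which is $n^{-\omega(1)}$. Such statements refer to the first $A^{250}$ rounds, and by a union bound they hold for all vertices and times at once. When a proof uses the conclusion of an earlier lemma, we consider the execution only up to the first violation of that conclusion.

\section{The Joining Process}\label{sec:join}

Each vertex is black or white. It is \emph{open} if it is white and has no black neighbor, and \emph{settled} otherwise. Let $U_t$ be the set of vertices that are open at the start of round $t$.

In each round $t$, the sub-process of tower $i\in\{0,1\}$ selects a set $O^i_t\subseteq U_t$ of vertices that make an \emph{offer}. The sub-processes are defined later. In every execution they satisfy:
\begin{enumerate}[(O1)]
\item No vertex of $O^i_t$ has a neighbor in $O^i_{t-1}$.
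\item Each offer requires that a fresh fair coin of the vertex shows heads.
\end{enumerate}
Let $Z^i_t$ be the set of vertices of $O^i_t$ with no neighbor in $O^i_t$, and let $C^i_t=Z^i_t\cap U_{t+2}$. A vertex learns whether it belongs to these sets in rounds $t+1$ and $t+2$, respectively. Its neighbors learn this one round later.

\begin{definition}[Joining Process]\label{def:join}
Each vertex $v$ has a color and a bit $\alpha(v)$. In round $t$, a black vertex with a black neighbor turns white. An open vertex $v$ turns black if one of the following holds.
\begin{enumerate}[label=(J\arabic*),start=0]
\item $v\in C^0_{t-3}$.
\item $v\in C^1_{t-3}$, and $v$ has no neighbor in $C^0_{t-3}$.
\item $\alpha(v)=1$, all neighbors of $v$ have $\alpha=0$, and none is in $Z^0_{t-2}\cup Z^0_{t-3}\cup Z^1_{t-3}$.
\end{enumerate}
In the same round, each vertex outside $U_t$ sets $\alpha=0$. A vertex of $U_t$ keeps $\alpha=0$ if it has $\alpha=0$ and some neighbor has $\alpha=1$. Every other vertex of $U_t$ draws $\alpha$ uniformly at random.
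\end{definition}

The bits $\alpha$ follow the 2-state process of~\cite{GZ23}, except that an isolated $1$ is redrawn too.

\subsection{Basic Properties of the Joining Process}

From round $4$ on, the vertices that turn black in a round are open and pairwise non-adjacent. So after round $4$ the black set is independent and only grows. We discard the first few rounds. Then $U_t$ is non-increasing, and the process has stabilized once $U_t=\emptyset$.

We call $v$ \emph{large} if $|N(v)|\ge y$ and $|B(v)|\ge A^8$. The second case in the next proof follows the argument for the $O(\Delta\log n)$ bound in~\cite{GZ23}.

\begin{lemma}\label{lem:small}
On every graph, the process stabilizes with probability $1$. W.h.p., all vertices that are open in round $A^{24}$ are large.
\end{lemma}
\begin{proof}
Let $v\in U_t$ have degree $d$. With probability $2^{-7d-2}$, the coins of (O2) prevent all offers by its neighbors in rounds $t,t+1$, their $\alpha$-coins are $0$ in rounds $t,t+1,t+2$, and the $\alpha$-coins of $v$ are $1$ in rounds $t+1,t+2$. Then $v$ turns black by (J2) in round $t+3$, unless it is already settled. This proves the first claim. If $d<y$, the probability is at least $A^{-7}$, so $v$ is settled within $A^9$ rounds w.h.p.

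Now let $|B(v)|<D=A^8$, and let $r=\log D+1$. Choose $u\in N^+(v)$ with $\alpha(u)=1$ at the start of round $t$, or $u=v$ if there is none. In both cases $u\in U_{t-1}$. Consider the event that the $\alpha$-coins of $u$ are $1$ in rounds $t,\dots,t+r-1$, and every neighbor of $u$ has a coin $0$ in one of the rounds $t+1,\dots,t+r-1$. Its probability is at least $2^{-r}(1-1/D)^D\ge1/(8D)$.

On this event, $u$ is settled by the end of round $t+r$, unless it has a neighbor $x\in Z^0_s\cup Z^1_s$ with $s\in\{t+r-3,t+r-2\}$. Every vertex of $Z^0_s$ lies in $U_s\setminus U_{s+4}$. Every vertex of $Z^1_s$ lies in that set or has a neighbor in $Z^0_s$. So in all cases $B(v)$ meets $U_{t-1}\setminus U_{t+r+2}$. This can happen in fewer than $D$ disjoint blocks of $r+3$ rounds. By a Chernoff bound, $v$ is settled w.h.p.\ within $16D^2$ blocks, which is fewer than $A^{24}$ rounds.
\end{proof}

\section{Cohorts and Their Clocks}\label{sec:cohort}

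\subsection{Steps and Counters}

We describe the sub-process of a tower in \emph{steps}, each consisting of a constant number $c\ge4$ of rounds. In one step the vertices can make a constant number of successive queries of the form ``is there a vertex with a given flag within distance $r$?'', for $r\le12$. They can also count flagged neighbors up to two.

The vertices need not agree on when steps begin, because we run $c$ \emph{copies} of the sub-process. Each vertex has $c$ registers, and register $j$ holds the copy that is about to execute the $j$th round of a step. In every round, register $j$ is updated from the registers $j$ of the neighbors, and is then moved to position $j+1$ modulo $c$. So each copy is an execution with aligned steps from an arbitrary initial configuration. Exactly one copy of each tower finishes a step in each round.

A vertex $u$ with exclusive use of a set $X\subseteq B(u)$ can store a constant number of counters in unary, as subsets of $X$ (cf.~\cite{AAE08}). Clearing, copying, and testing for zero are immediate. An increment or decrement is called an \emph{operation}. To perform one, $u$ makes all eligible vertices of $X$ candidates. In each step every candidate draws a bit, and if some candidate draws $1$, those that draw $0$ withdraw. When the operation ends, the remaining candidates are added to the subset or removed from it. After $A-1$ steps at most one candidate remains w.h.p., since two survivors have drawn identical bits. We specify below when an operation ends.

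To \emph{estimate}, $u$ clears its counters, places a \emph{probe} on every vertex of $B(u)$, and computes the terms of its tower one after another. It stops when no probe is left in $B(u)$ or a counter overflows. The result is the last term completed, or $0$ if there is none. Computing $2^z$ from $z$ by repeated doubling takes at most $3\cdot2^z$ operations. So in the main tower, the term $y$ is completed within $6y$ operations, with no counter exceeding $y$. The term $A$ needs at least $A$ operations.

\subsection{The Cohort Process}

Some vertices are \emph{members}. A member can also have the roles of \emph{keeper}, \emph{contender}, and \emph{center}. Every vertex can hold a \emph{beat token}, which has \emph{order} $3$, and a \emph{life token}, which has order $k=120$. It also has one \emph{mark} for each of the two token types.

\begin{definition}[Cohort Process]\label{def:cohort}
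In each step the following rules are applied in order. The conditions for being born, beating, becoming a keeper, and leaving refer to the start of the step.
\begin{enumerate}[(1)]
\item \emph{Births.} An open vertex with no close member and no center in range is \emph{born}: it becomes a member and a contender.

\item \emph{Beats.} A newborn member \emph{beats}. Any other member $u$ beats if it did not beat in the last two steps, and either $B(u)$ holds no beat token or a close vertex beat in the previous step.

\item \emph{Keepers.} A member with no close keeper becomes a keeper and starts the cycle below from its beginning. Then every keeper draws a bit, and gives up the role if it drew $0$ and a close keeper drew $1$. A keeper with another keeper within distance $2$ resets its cycle to the beginning. Every other keeper performs one step of its cycle.

\item \emph{Tokens.} A vertex $x$ listens to the keepers in $B(x)$. If all of them complete an operation in this step, $x$ loses its probe with probability $1/2$. If none of them is in the second phase of its cycle, $x$ sets both marks. If one of them sends \sig{thin}, $x$ erases each mark with probability $1/2$. If one of them sends \sig{drop} for a token type and the mark of that type is set, $x$ loses that token.

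Afterwards, each beating member places beat tokens on its ball, and each newborn member places life tokens on its ball. Placing a token erases the mark of its type.

\item \emph{Election.} Two steps after each of its beats, a contender gives up the role if it is close to a center, and otherwise raises a flag. In this and each later step before its next beat, it draws a bit if flagged. It lowers the flag if it drew $0$ and a close flagged contender drew $1$. If it is still flagged at its next beat, it becomes a center instead of a contender.

\item \emph{Departures.} A member $u$ that is not newborn \emph{leaves}, giving up all roles, if $B(u)$ holds no life token or a close vertex left in the previous step.
\end{enumerate}
A keeper $u$ stores its counters in $N^+(u)$, and ends an operation when it counts at most one candidate. It repeats the following \emph{cycle}. In the first phase it estimates, obtaining a value $z$. In the second phase it places probes on $B(u)$ again and counts down from $z$ to zero $k$ times, sending \sig{thin} at each decrement. After the $\kappa$th countdown, for $\kappa\in\{3,k\}$, it sends \sig{drop} for the tokens of order $\kappa$. It abandons the second phase if $B(u)$ holds no probe. Each phase takes at least one step.
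\end{definition}

Counting up to two is used only to end a keeper's operations and in the test of rule~(3). That test is exact: $u$ has another keeper within distance $2$ if and only if some $x\in N^+(u)$ has two keepers in $N^+(x)$. Hence every estimate that a keeper starts and finishes uses exact arithmetic.

A \emph{cohort} is the set of members born in one step. The initial members form one further cohort. Three facts follow directly from the rules.
\begin{enumerate}[(F1)]
\item Close vertices that are members in the same step belong to the same cohort.
\item Close vertices that are keepers in the same step became keepers in the same step, or have both been keepers from the start.
\item If $u$ and $w$ are close, $w$ beats in step $s$, and $u$ is a member in steps $s$ and $s+1$, then $u$ beats in one of the steps $s-1,s,s+1$.
\end{enumerate}

\subsection{Analysis of the Cohort Process}

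From now on we consider a copy of the main tower. A cohort, and each of its members, is \emph{sound} if it is born after step $t_0=A^{24}$. By Lemma~\ref{lem:small}, sound members are large. A keeper is \emph{lone} if no other keeper is close to it. A lone keeper remains a lone keeper until it leaves.

\begin{lemma}\label{lem:tokens}
W.h.p., the following hold for tokens of either order $\kappa\in\{3,k\}$.
\begin{enumerate}[(a)]
\item If a sound member $u$ places tokens on $B(u)$, then $B(u)$ holds such a token throughout the next $A^{\kappa-1}$ steps, or until $u$ leaves.
\item If $w$ is a lone keeper, sound or not, during $4A^{2\kappa+3}$ steps in which no such token is placed in $B(w)$, then $B(w)$ holds none at the end of these steps.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider an estimate by a sound keeper. The probes in its ball can be lost only when it completes an operation. Each survives $6y$ coin tosses with probability $A^{-6}$, so one of them does except with probability at most $e^{-A^2}$. The keeper has at least $y$ neighbors, so no counter overflows before the term $y$ is completed. Hence every estimate finished by a sound keeper is at least $y$.

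While $u$ is a member, all keepers heard by a vertex $x\in B(u)$ are sound, by (F1). Suppose that $x$ loses its token. Its mark was erased when the token was placed. It was set again before the second phase of the keeper that sent \sig{drop}, and then survived at least $\kappa y$ consecutive tosses. The probability of such a run among the next $A^{\kappa-1}$ tosses of $x$ for this mark is at most $A^{\kappa-1}2^{-\kappa y}=1/A$. These events are independent for the at least $A^8$ vertices of $B(u)$.

(b) Only $w$ is heard in $B(w)$. W.h.p., each of its operations takes at most $A$ steps, and all probes in $B(w)$ are lost within $A-1$ operations. So every cycle, including the one in progress, ends within $3A^2$ steps, and every new estimate gives $z\le y$.

Fix $x\in B(w)$. In each new cycle, the first phase sets the mark of $x$. With probability $2^{-2\kappa z}\ge A^{-2\kappa}$, both this mark and the probe of $w$ survive the first $\kappa z$ decrements of the second phase. In that case $x$ loses its token. There are at least $A^{2\kappa+1}$ new cycles, so $x$ keeps its token with probability at most $e^{-A}$.
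\end{proof}

A \emph{hop} leads from a member to a close member. The next lemma finds a working keeper near every member, whatever the configuration.

\begin{lemma}\label{lem:keeper}
W.h.p., if $u$ is a member in step $t$, then by step $t+A+1$ some member at most $A+1$ hops from $u$ has left or is a lone keeper.
\end{lemma}
\begin{proof}
Suppose that none leaves. When the bits are drawn in step $t+1$, some keeper is close to $u$. Follow it for $A$ steps, and whenever it gives up the role, move to a close keeper that drew $1$. We end at a keeper $w$ at most $A+1$ hops from $u$. By (F2), $w$ and every keeper now close to $w$ have been keepers in all these $A$ steps. Two distinct close keepers that both survive have drawn the same $A$ bits. W.h.p.\ this does not happen, so $w$ is lone.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $H=A^{2k+4}$. W.h.p., the following hold.
\begin{enumerate}[(a)]
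\item Every member, sound or not, leaves within $H$ steps.
\item No member of a sound cohort born in step $b$ leaves before step $b+A^{k-1}$. Until then, each member beats at least once every $A^{10}/2$ steps, its beats are at least $A^2$ steps apart, and the $j$th beats of close members are at most one step apart.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) After the birth of a member $w$, no life token is placed in $B(w)$ until $w$ leaves. So by Lemmas~\ref{lem:keeper} and~\ref{lem:tokens}(b), some member at most $A+1$ hops from a given member leaves within $5A^{2k+3}$ steps. Departures spread at one hop per step.

(b) By (F1), a first member of the cohort to leave has no life token in its ball. Lemma~\ref{lem:tokens}(a) gives the first claim.

Fix a member $u$ and a step $t$. By step $t+2A$ there is a lone keeper $w$ at most $A+1$ hops from $u$. In the next $4A^9$ steps, either a member close to $w$ beats, or $B(w)$ loses all beat tokens and $w$ beats within three more steps. By (F3), $u$ beats within $A+2$ steps of that beat, hence between steps $t$ and $t+A^{10}/2$.

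Next suppose that a member $u$ beats in steps $t<t'<t+A^2$, with $t'$ as small as possible in the cohort. Then $t'\ge t+3$. By Lemma~\ref{lem:tokens}(a), the second beat is caused by a close member $w$ that beats in step $t'-1$. By (F1) and (F3), $w$ also beats in a step $s\in\{t-1,t,t+1\}$ with $s\ge b$. Thus $0<(t'-1)-s<A^2$, contradicting the choice of $t'$.

The last claim follows by induction on $j$ from (F3) and this spacing, since close members have their first beat in the same step.
\end{proof}

The election is Luby's algorithm with rounds delimited by beats. The proof of the next lemma is in Appendix~\ref{app:election}.

\begin{lemma}\label{lem:election}
W.h.p., within $A^{12}$ steps of its birth, every sound member is close to a center of its cohort. No sound center is ever close to another center.
\end{lemma}

\section{Sessions}\label{sec:session}

\subsection{The Session Process}

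A center stores its counters in its ball and ends each operation at its second beat after the operation starts. These counters are separate from those of the keepers. It also has separate probes, each of which is lost with probability $1/2$ whenever the center completes an operation. Its signals are heard by all vertices in range.

\begin{definition}[Session Process]\label{def:session}
A new center estimates, obtaining $z$, and computes $P=2^z$. Then it runs its \emph{main loop}, after which it is silent:
\begin{quote}
For $j=0,\dots,P$, make $P^{81}$ \emph{attempts}. In each attempt, toss $j$ coins, and run a session if all show heads.
\end{quote}
In every step of a \emph{session} the center sends a fresh random bit. It sends \sig{start} in the first step, waits for $P$ operations, and then runs $P^2$ \emph{ramps}. A ramp is as follows:
\begin{quote}
Send \sig{new}, and wait for $P^{13}$ operations. Then for $i=P,P-1,\dots,0$, make $P$ \emph{trials}. In each trial send \sig{set}, then \sig{flip} $i$ times, then \sig{try}, in distinct steps.
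\end{quote}
In each copy, every vertex $v$ has flags \emph{attached}, \emph{ready}, and \emph{coin}. It processes signals in the last round of a step. Within a round, the following rules are applied in order.
\begin{enumerate}[(1)]
\item If $v$ hears \sig{start}, it clears \emph{ready}, and it is attached if and only if it heard no bit in the previous step. If it hears both bit values or neither, it is not attached. A vertex that is not attached is not ready.
\item If $v$ is attached, then \sig{new} makes it ready, \sig{set} sets \emph{coin}, and \sig{flip} clears \emph{coin} with probability $1/2$.
\item In every round $t$, $v$ \emph{aborts} tower $i$ if $N^+(v)$ meets $O^i_{t-1}$. It also aborts tower $1$ if $N(v)$ meets $C^0_{t-3}$. Aborting clears \emph{ready} in all copies of that tower.
\item If $v$ hears \sig{try}, it makes an offer provided that it is open and ready, \emph{coin} is set, and a fresh fair coin shows heads. It then clears \emph{coin} in any case.
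\end{enumerate}
\end{definition}

Properties (O1) and (O2) follow from rules~(3) and~(4). A loop of length $P^m$ uses $m$ nested counters, so the program needs only finite control. Definitions~\ref{def:join}, \ref{def:cohort}, and~\ref{def:session} together define the automaton of Theorem~\ref{thm:main}.

\subsection{Analysis of the Session Process}

\begin{lemma}\label{lem:program}
Let $S=A^{26}$. W.h.p., every sound center obtains $P=A$ and runs its program correctly. Each operation takes between $A$ and $A^{10}$ steps, each attempt or trial takes at most $2A$ operations, and each session takes fewer than $S$ steps. The main loop ends before any member of the cohort leaves.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:election}, no other center uses its ball. By Lemma~\ref{lem:clock}(b), operations have the stated duration until a member leaves, so they are exact w.h.p. As in the proof of Lemma~\ref{lem:tokens}, some probe survives $6y$ operations and none survives $A-1$. Hence $z=y$. A session has $O(A^{15})$ operations. The election and the program together take at most $A^{109}<A^{k-1}$ steps.
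\end{proof}

By Lemma~\ref{lem:clock}(a), all members are sound after step $t_1=t_0+H$.

\begin{lemma}\label{lem:attach}
W.h.p., if $v$ is attached in a step $t>t_1+S$ in which it hears a signal of a ramp, then it has been attached since the start of that session and has heard no other session since then.
\end{lemma}
\begin{proof}
Let the session start in step $s$. The vertex hears a bit in every step from $s$ to $t$. So it cannot become attached after step $s$, and a later \sig{start} would detach it. Hence it is attached in all these steps, it heard no bit in step $s-1$, and every session it hears started in step $s$. If there were two, they would have sent the same bits in their first $A$ steps.
\end{proof}

A session of a center in range of $v$ is \emph{clean for $v$} if $v$ hears no other session during it or in the step before it. In that case $v$ is attached throughout the session. The \emph{weight} of a center is $2^{-j}$ while it is in its main loop with index $j$, and $0$ otherwise. Let $\lambda_t(v)$ be the total weight of the centers in range of $v$ in step $t$. The next lemma holds however many centers there are, and whenever they appear.

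\begin{lemma}\label{lem:fade}
W.h.p., if $t_1<t<t'$, $\lambda_t(v)\ge1$, and $\lambda_{t'}(v)=0$, then a clean session for $v$ starts after step $t$ and ends before step $t'-2$.
\end{lemma}
\begin{proof}
Let $\theta=1/(8S)$ and $M=A^{80}$. Let $t^*$ be the last step before $t'$ with $\lambda_{t^*}(v)>\theta$. Each value of $j$ lasts at least $A^{81}$ steps. So a center with $j<A$ in step $t^*$ keeps at least half of its weight for the next $2M$ steps. The centers with $j=A$ have total weight at most $n2^{-A}$. It follows that $t'>t^*+2M$ and
\begin{equation}\label{eq:range}
  \theta/3\le\lambda_s(v)\le\theta
\end{equation}
for $t^*<s\le t^*+M$. By a union bound over $t^*$, it suffices to show the following for a fixed interval of $M$ steps: w.h.p., it contains a clean session or \eqref{eq:range} fails in it.

We reveal the coins of an attempt when it ends, which is when its session would start. Under \eqref{eq:range}, the conditional expected number $q_s$ of sessions that start in range of $v$ in step $s$ is at most $\theta$. Split the interval into blocks, each with three parts of $S$ steps. Condition on the history before a block, and count a failure of \eqref{eq:range} as a success.

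With probability at least $1-S\theta=7/8$, no session starts in the first part. Then none is in progress in its last step. If none starts in the second part either, each center that began this part with $j<A$ completes an attempt in it, so the values $q_s$ sum to at least $\theta/7$. Thus, unless a session starts earlier, the second part reaches a step with $q_s\ge\theta/(7S)$. A session starts in the first such step with probability at least $\theta/(14S)$. Given the first start, no other session starts in that step or the next $S$ steps with probability at least $1-(S+1)\theta\ge3/4$.

Each block therefore succeeds with conditional probability $\Omega(S^{-2})$. There are $\Omega(M/S)$ blocks, and $M/S^3=A^2$.
\end{proof}

\section{Analysis of the Stabilization Time}\label{sec:final}

It remains to show that a clean session settles a vertex. This must hold even though we have no control over the other tower beyond (O1) and (O2). In this section we count rounds, and an offer means an offer of the main tower, in any of its copies.

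\subsection{Properties of the Offers}

The \emph{coin} flags affect nothing but offers, so we may defer their tosses. Thus $x$ makes an offer in round $t$ if and only if $\xi_t(x)\le p_t(x)$, where the $\xi_t(x)$ are independent and uniform in $(0,1]$. If $x$ is open and ready at the end of a trial with $i$ flips, then $p_t(x)=2^{-i-1}$. Let $\FF_t$ consist of the variables $\xi_s(x)$ with $s<t$ and \emph{all} other random choices of the execution. It determines the values $p_t(x)$, and given $\FF_t$ the offers of round $t$ are independent.

A vertex $x$ with $p_t(x)>0$ is \emph{available} in round $t$ in the following cases.
\begin{itemize}
\item The main tower is $0$, $x\in U_{t+2}$, and no neighbor of $x$ turns black by (J1) in round $t+2$.
\item The main tower is $1$, $x\in U_{t+3}$, and $x$ has no neighbor in $C^0_t$.
\end{itemize}

\begin{lemma}\label{lem:avail}
Availability in round $t$ is determined by $\FF_t$. If the main tower is $1$, so is $C^0_{t+1}$. If an available vertex makes an offer in round $t$ and none of its neighbors does, then it is black after round $t+3$.
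\end{lemma}
\begin{proof}
The set $O^1_t$ first affects colors in round $t+3$, and it affects tower $0$ only through colors. So it has no effect on $U_{t+3}$, $C^0_t$, or $C^0_{t+1}$. For tower $1$ the last claim now follows from (J1).

The set $O^0_t$ first affects colors in round $t+2$, and in that round only through (J2). This proves the first claim for tower $0$. If $x\in Z^0_t$ is available, then $x\in C^0_t$. No neighbor of $x$ turns black in round $t+2$: (J0) is excluded by (O1), (J1) by availability, and (J2) by $x\in Z^0_t$. So $x$ is black after round $t+3$.
\end{proof}

Let $\tau=c(t_1+S+2)$, a round by which all copies have passed step $t_1+S$, and let $W=A^{13}$. Lemmas~\ref{lem:program} and~\ref{lem:attach} give three properties for $t\ge\tau$.
\begin{enumerate}[(R1)]
\item If $p_t(x)>0$, then no vertex of $N^+(x)$ made an offer in rounds $t-W,\dots,t-1$.
\item Among the trials of one ramp in which $x$ has positive probability, $x$ is available in all except possibly the last.
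\item If $p_t(x)>2^{-A}$, then the same ramp has $A$ trials, in rounds $s\in[t-W,t-4]$, in which $x$ is available and $p_s(x)=p_t(x)/2$.
\end{enumerate}
For (R1), note that $x$ has been ready since the ramp began. For (R2), trials are at least four rounds apart, and a vertex that is unavailable is settled or aborts before the next trial. For (R3), take the trials with the previous value of $i$, and note that $2A$ trials take at most $4cA^{12}\le W$ rounds.

Let $m_t(v)=\sum_{x\in N^+(v)}p_t(x)$, and let $e_t(v)$ be the same sum over the available vertices only.

\begin{lemma}\label{lem:mass}
W.h.p., the following hold.
\begin{enumerate}[(a)]
\item If $t\ge\tau$ and $p_t(u)>0$, then $m_t(u)\le1/2$.
\item If $v\in U_{t+4}$, then $\sum_{s=\tau}^{t}\min\{1,e_s(v)\}\le A/20$.
\item If $t\ge\tau+W$ and $v\in U_t$, then $m_t(v)\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise (R3) gives $\sum_{s=t-W}^{t-1}m_s(u)\ge\frac A2(\frac12-n2^{-A})\ge A/5$, while by (R1) there is no offer in $N^+(u)$ in these rounds. This has probability at most $e^{-A/5}$.

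(b) Given $\FF_s$, some available vertex of $N^+(v)$ makes an offer in round $s$ with probability at least $\frac12\min\{1,e_s(v)\}$. Condition on the first such vertex $u$ in a fixed order. By~(a), no neighbor of $u$ makes an offer with probability at least $1/2$. In that case $v\notin U_{s+4}$, by Lemma~\ref{lem:avail}. So the probability that the sum exceeds $A/20$ and $v\in U_{t+4}$ is at most $e^{-A/80}$.

(c) Otherwise there is a set $X\subseteq N^+(v)$ of vertices with $p_t(x)>2^{-A}$ whose probabilities sum to a value in $[1/5,6/5]$. Their earlier trials from (R3) contribute at most $3/5$ to each $e_s(v)$, and at least $A/10$ in total over $s\le t-4$. This contradicts~(b).
\end{proof}

\begin{lemma}\label{lem:clean}
W.h.p., if a clean session for $v$ starts after round $\tau+2W+3$ and ends in round $t$, then $v\notin U_{t+4}$.
\end{lemma}
\begin{proof}
Suppose that $v\in U_{t+4}$. We bound the number of times $v$ aborts the main tower because of rounds in $I=[\tau+2W,t]$.

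By Lemma~\ref{lem:mass}(b,c), $\sum_{s=\tau+W}^te_s(v)\le A/20$. By (R2), each ramp has at most one trial in which a given vertex has positive probability and is unavailable. By (R3), that probability is at most $2^{-A}$, or is $2/A$ times the total probability of $A$ available trials of the same vertex and ramp. Hence
\[
  \sum_{s\in I}m_s(v)\le\Big(1+\frac2A\Big)\frac A{20}+n|I|\,2^{-A}\le\frac A{10}.
\]
The probability that $N^+(v)$ makes $A$ offers while this sum stays at most $A/10$ is at most $e^{A/10}2^{-A}$. So w.h.p.\ offers cause fewer than $A$ aborts.

If the main tower is $1$, then $v$ also aborts for each $s\in I$ with $N(v)\cap C^0_s\ne\emptyset$. By Lemma~\ref{lem:avail}, this set is determined by $\FF_{s-1}$. Choose a vertex $x$ in it. By Lemma~\ref{lem:mass}(c), with conditional probability at least $3/4$ no neighbor of $x$ is in $O^1_{s-1}$. Then no neighbor of $x$ turns black in round $s+2$: (J1) is excluded by this event, (J0) by (O1), and (J2) by $x\in Z^0_s$. So $x$ is black after round $s+3$, and $v$ is settled. W.h.p.\ there are therefore fewer than $A$ such rounds $s$.

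The session has $A^2>2A$ ramps, so $v$ is ready throughout one of them. In its last $A$ trials $v$ has probability $1/2$, and it is available in at least $A-1$ of them. This contradicts Lemma~\ref{lem:mass}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Stabilization with probability $1$ is part of Lemma~\ref{lem:small}. For the time bound, assume the conclusions of all the lemmas, and fix one copy of the main tower. Its step $2H$ begins after round $\tau+2W+3$. Lemmas~\ref{lem:fade} and~\ref{lem:clean} give:
\begin{quote}
$(*)$ If a center in range of $v$ enters its main loop in a step $t>2H$, then $v$ is not born in any step after $t$.
\end{quote}
Indeed, $\lambda_t(v)\ge1$. A birth in step $t'>t$ requires $\lambda_{t'}(v)=0$, and then $v$ is settled before step $t'$ begins.

Let $t_2=3H+2$. By Lemma~\ref{lem:clock}(a), all members in step $t_2$ were born after step $2H$. Suppose that $v$ is born in a step $t'>t_2$. Then $v$ is open at the start of step $t_2$. By the birth rule, in that step it is in range of a center or close to a member $u$, possibly $v$ itself.

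In the first case, the center must leave before step $t'$, and it enters its main loop before it leaves. In the second case, $u$ must leave before step $t'$. By Lemmas~\ref{lem:election} and~\ref{lem:program}, a center close to $u$, and hence in range of $v$, enters its main loop before that. Both cases contradict~$(*)$.

So no vertex is born after step $t_2$, and there are no members at the start of step $t_2+H+2$. Any vertex open at that time would be born. Hence no vertex is open. This happens within $5cH=5cA^{244}\le A^{250}$ rounds. \qed

\appendix
\section*{APPENDIX}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:election}}\label{app:election}

We adapt the edge-counting argument of M\'etivier et al.~\cite{MRSZ11}. By (F1), the beats of a cohort do not depend on other cohorts or on the election bits. We condition on them and assume Lemma~\ref{lem:clock}(b).

\emph{Contest $j$} of a contender begins two steps after its $j$th beat and ends just before its next beat. For close contenders, the $j$th contests begin at most one step apart, and contests with different indices do not overlap. The outcome of contest $j$ is known when a close contender begins contest $j+1$. Two close contenders can thus both become centers only in the same contest, after drawing the same bits in at least $A$ steps. W.h.p.\ this does not happen. Centers of different cohorts are not close, by (F1).

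Let $G_j$ be the graph on the contenders that raise a flag in contest $j$, with distinct close vertices adjacent. Let $d(\cdot)$ denote degrees in $G_j$. Give each contender a bit for every step of its contest, whether or not it is used. Fix an ordered pair $(u,w)$ of adjacent vertices, and let the contest of $w$ begin in step $s$. Let $X$ be the union of the neighborhoods of $u$ and $w$ in $G_j$. Let $E_{u,w}$ be the event that
\begin{itemize}
\item the at most three bits of $u$ in this contest before step $s+2$ are all $1$, and
\item the string of bits of $u$ in steps $s+2,\dots,s+A+1$ is lexicographically larger than that of every other vertex of $X$.
\end{itemize}
These $A$ steps lie in the contests of all vertices of $X$. Ties have probability at most $n^22^{-A}$, so
\[
  \Pr[E_{u,w}]\ge\frac1{16\,(d(u)+d(w))}.
\]
On this event, $u$ keeps its flag and all its neighbors lower theirs. So $u$ becomes a center and $w$ is absent from $G_{j+1}$. For fixed $w$ the events $E_{u,w}$ are disjoint. The expected number of edges removed is therefore at least
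\[
  \frac12\sum_{(u,w)}\frac{d(w)}{16\,(d(u)+d(w))}=\frac{|E(G_j)|}{32}.
\]
After $A$ contests no edge is left, except with probability $n^2e^{-A/32}$. The remaining contenders become centers in the next contest. This takes fewer than $A^{12}$ steps. A contender gives up its role only if it becomes a center or is close to one. \qed

\subsection{Proof of Corollary~\ref{cor:growth}}

Clearly $T$ is non-decreasing. The sequence $(a_i)$ is strictly increasing, and $a_{i+1}/a_i=2^{a_{i-1}-a_{i-2}}\ge2$ for $i\ge2$. So consecutive differences tend to infinity, and hence so do consecutive ratios. Thus $\log a_{i+1}/\log a_i=a_{i-1}/a_{i-2}\to\infty$, i.e., $a_i=a_{i+1}^{o(1)}$.

Let $A(n)=a_J$, so that $a_{J-1}<\log^2n$. Then $\log T(n)=250\,a_{J-2}=a_{J-1}^{o(1)}$, which gives~(b). For large $n$ we also get $\log^2T(n)\le a_{J-1}$, so $T(T(n))\le a_{J-1}^{250}$, which gives~(a). Under the assumption of~(c), $A(n)\le a_i\le(\log n)^{2K}$. \qed

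\section{Other Related Work}

Fast self-stabilizing or fault-tolerant MIS algorithms are known when the vertices are not fixed finite automata. In the beeping model, Afek et al.~\cite{AfekBeep} use an upper bound on $n$, and Giakkoupis, Turau, and Ziccardi~\cite{GTZ24} obtain $O(\log n)$ rounds from an upper bound on the maximum degree. Irani and Luby~\cite{IL25} obtain $O(\log n)$ rounds with no such knowledge, using an unbounded set of signals.

Several of our components have earlier sources. Ramps with a listening period are from~\cite{MW05,AfekBeep}, where each vertex stores its own counters. The decreasing session probabilities resemble the Decay protocol~\cite{BGI92}. The beat rule is an excitable medium in the sense of Greenberg and Hastings~\cite{GH78}. Unary counters stored in a population and controlled by a leader are standard in population protocols~\cite{AAE08}.

\end{document}
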